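# A Short Proof of the Oracle Inequality for Simultaneously Sparse and Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives an elementary proof of the oracle inequality of Richard, Savalle and Vayatis for matrix estimation with a mixed $\ell_1$ and trace norm penalty. The estimation error is controlled by the slack in the triangle inequality for the penalty, and at a matrix of rank $r$ we bound the trace norm part of this slack with $r$ reflections. The proof uses no subdifferential, no projection onto singular spaces and no singular value perturbation theorem. It also lowers the factor $(\sqrt2+1)/2$ of the original bound to $1$. We show on block-diagonal matrices that the resulting constants are optimal.

## 1. Introduction

Covariance matrices of grouped variables and adjacency matrices of clustered graphs often have both few nonzero entries and small rank. To estimate such matrices, (Richard et al., 2012) proposed to penalize least squares by a weighted sum of the $\ell_1$-norm and the trace norm. Their main result is an oracle inequality which bounds the error through the two norms of the target, or through its rank and sparsity.

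The original proof adapts that of (Koltchinskii et al., 2011). It combines optimality conditions, monotonicity of the subdifferential and the description of the subgradients of the trace norm (Watson, 1992), and then splits the noise into four projected parts. The convexity step has since been isolated for general penalties (Oymak & Hassibi, 2013; Bellec et al., 2017), but the rank still has to be brought into the bound. This is usually done by decomposing the error along the singular spaces of the target (Negahban & Wainwright, 2011; Bellec et al., 2017; Marushkevych et al., 2026). A second approach comes from compressed sensing (Oymak & Hassibi, 2010; Oymak et al., 2011) and reduces matrices to vectors by the perturbation theorem of (Mirsky, 1960).

Here we bring in the rank through a more basic fact: one orthonormal family of $r$ vectors can be carried onto another by at most $r$ reflections. The construction is classical, and underlies the Cartan–Dieudonné theorem and the triangularization method of (Householder, 1958). We are not aware of an earlier use of it for oracle inequalities. It leads to a complete proof whose only prerequisite is the singular value decomposition (SVD).

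Section 2 fixes notations and explains the idea. Section 3 states the inequality, and Section 4 shows that its constants cannot be lowered. Section 5 compares the argument with earlier ones. The proof is given in full in the Appendix.

## 2. Setup and motivations

### 2.1. Problem formulation and notations

Matrices are real and of size $n\times n$, with inner product $\langle M,N\rangle=\mathrm{Tr}(M^\top N)$ and associated norm $\|M\|_F$. We write $\|M\|_*$ and $\|M\|_{op}$ for the sum and the maximum of the singular values, $\|M\|_1$ and $\|M\|_\infty$ for the sum and the maximum of the $|M_{i,j}|$, and $\|M\|_0$ for the number of nonzero entries. For $\tau,\gamma\ge0$, let

$$R(S)=\tau\|S\|_*+\gamma\|S\|_1,\qquad \rho(S)=\tau\sqrt{\mathrm{rank}(S)}+\gamma\sqrt{\|S\|_0}.$$

Given an observed matrix $A$ and a convex set $\mathcal S\subset\mathbb R^{n\times n}$, the estimator is

$$\widehat S=\arg\min_{S\in\mathcal S}\mathcal L(S),\qquad \mathcal L(S)=\|S-A\|_F^2+R(S).$$

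The minimum is assumed to be attained, as it is when $\mathcal S$ is closed and nonempty.

If $M=\sum_{j=1}^n\sigma_ju_jv_j^\top$ is an SVD, then $\langle Q,M\rangle=\sum_j\sigma_j\,u_j^\top Qv_j$ for every $Q$, and $\|M\|_F^2=\sum_j\sigma_j^2$. Three facts can be read off these formulas:

- **(a)** $\langle Q,M\rangle\le\|Q\|_{op}\|M\|_*$.
- **(b)** $\langle Q,M\rangle=\|M\|_*$ if $Qv_j=u_j$ whenever $\sigma_j>0$. The orthogonal matrix $Q=\sum_{j=1}^nu_jv_j^\top$ is an example.
- **(c)** $\|M\|_F\le\sqrt{\mathrm{rank}(M)}\,\|M\|_{op}$.

### 2.2. Main example

Suppose that $S$ and $H$ are diagonal and that $S$ has rank $r$. Some diagonal matrix of signs $Q$ satisfies $\langle Q,H\rangle=\|H\|_*$. After at most $r$ sign flips it satisfies $\langle Q,S\rangle=\|S\|_*$, and the flips lower $\langle Q,H\rangle$ by at most $2\sqrt r\|H\|_F$. Testing $S+H$ against the new $Q$ gives

$$\|S+H\|_*\ge\|S\|_*+\|H\|_*-2\sqrt r\,\|H\|_F.$$

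For general $S$ and $H$, the Appendix repeats this argument with orthogonal matrices in place of signs and reflections in place of flips.

## 3. Oracle inequality

The following statement is deterministic. In particular it applies to each realization of an i.i.d. centered noise that meets its conditions.

**Proposition 1.** *Let $A=S_0+\epsilon$, and suppose that $\tau\ge2\alpha\|\epsilon\|_{op}$ and $\gamma\ge2(1-\alpha)\|\epsilon\|_\infty$ for some $\alpha\in[0,1]$. Then*

$$\|\widehat S-S_0\|_F^2\le\inf_{S\in\mathcal S}\Big\{\|S-S_0\|_F^2+\min\big\{2R(S),\ \rho(S)^2\big\}\Big\}.\tag{1}$$

*If $S_0\in\mathcal S$, then*

$$\|\widehat S-S_0\|_F^2\le\min\Big\{\tau\|S_0\|_*+\gamma\|S_0\|_1,\ \Big(\tau\sqrt{\mathrm{rank}(S_0)}+\gamma\sqrt{\|S_0\|_0}\Big)^2\Big\}.\tag{2}$$

This contains Proposition 1 of (Richard et al., 2012). Their first bound is (1) with only the term $2R(S)$ kept in the minimum. Their second bound is (2) with the first term doubled and with $\tau\sqrt{\mathrm{rank}(S_0)}$ multiplied by $(\sqrt2+1)/2$.

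The condition $S_0\in\mathcal S$ is implicit in that paper, whose proof ends by taking $S=S_0$. It cannot be dropped from either version of the second bound, as $S_0=\epsilon=0$ and $\mathcal S=\{I_n\}$ show.

## 4. Optimality of the constants

Equality occurs for block-diagonal targets, which are the matrices the mixed penalty was designed for.

**Proposition 2.** *Let $\mathcal S=\mathbb R^{n\times n}$, let $\tau,\gamma\ge0$ be not both zero, and let $r,m$ be positive integers with $rm\le n$. There exist $S_0$, of rank $r$ with $rm^2$ nonzero entries, and $\epsilon$ satisfying the conditions of Proposition 1, such that*

$$\|\widehat S-S_0\|_F^2=R(S_0)=\rho(S_0)^2.$$

*For this pair, (1) fails if $2R(S)$ is replaced by $CR(S)$ with $C<2$.*

*Proof.* Put $c=\tau/m+\gamma$. Let $S_0$ have $r$ diagonal blocks of size $m\times m$ filled with the value $c$, and zeros elsewhere. Its nonzero singular values all equal $cm$. Take $\epsilon=-S_0/2$ and $\alpha=\tau/(cm)$, so that both conditions hold with equality. Since $A=-\epsilon$, inequality (4) of the Appendix, applied to $-S$, gives

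$$\mathcal L(S)-\mathcal L(0)=\|S\|_F^2+2\langle\epsilon,S\rangle+R(S)\ge\|S\|_F^2.$$

Hence $\widehat S=0$. The numbers $\|S_0\|_F^2$, $R(S_0)$ and $\rho(S_0)^2$ all equal $r(\tau+\gamma m)^2$. Finally, (1) with constant $C$, evaluated at $S=tS_0$, requires $1\le(1-t)^2+Ct$ for all $t>0$. This forces $C\ge2$. $\square$

The noise matrix used here has positive probability when the entries of $\epsilon$ are i.i.d. uniform on $\{-c/2,0,c/2\}$. The constants are therefore also optimal under the original assumption on the noise.

## 5. Discussion

*Earlier proofs.* Step 2 of the Appendix is the standard consequence of strong convexity, stated for instance as Proposition 3.2 of (Bellec et al., 2017). The slack $R(S)+R(H)-R(S+H)$ already appears, for $\gamma=0$, in (Koltchinskii et al., 2011). There it gives the bound $2R(S)$, and a separate subgradient argument gives the bound involving the rank. In our proof both bounds come from the single inequality (5).

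*Other bounds on the slack.* Decomposability of the trace norm bounds its slack by twice the trace norm of a projection of $H$ of rank at most $2r$. This leads to the factor $\sqrt2$, which falls short of the original statement. To reach $(\sqrt2+1)/2$ in this way, one adds a pinching inequality and estimates two projections of $H$ separately. Mirsky's theorem,

$$\|S+H\|_*\ge\sum_j|\sigma_j(S)-\sigma_j(H)|,$$

with singular values in decreasing order, does imply Lemma 1 below, and it is the key lemma of (Oymak et al., 2011). So the inequality in Lemma 1 is not new. What the reflections provide is a direct proof of it, with one rank count and without that theorem.

*Other models.* Padding with zeros extends Lemma 1, and hence Proposition 1, to rectangular matrices. The argument also applies to the trace regression model of (Koltchinskii et al., 2011). Up to an additive constant, their criterion is $\|S-S_0\|_\Pi^2-2\langle\epsilon,S\rangle+\tau\|S\|_*$ with $\tau\ge2\|\epsilon\|_{op}$. Here $\|\cdot\|_\Pi$ is a Euclidean seminorm such that $\|H\|_F\le\mu\|H\|_\Pi$ for $H\in\mathcal S-\mathcal S$. Steps 2 and 3, written with this seminorm, give

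$$\|\widehat S-S_0\|_\Pi^2\le\inf_{S\in\mathcal S}\big\{\|S-S_0\|_\Pi^2+\mu^2\tau^2\,\mathrm{rank}(S)\big\}.$$

This is the low-rank oracle inequality of their Theorem 1 without the factor $\big((\sqrt2+1)/2\big)^2$.

## Appendix: Proof of Proposition 1

**Lemma 1.** *For all matrices $S$ and $H$,*

$$\|S\|_*+\|H\|_*-\|S+H\|_*\le2\sqrt{\mathrm{rank}(S)}\,\|H\|_F.$$

*Proof.* Let $r=\mathrm{rank}(S)$ and let $S=\sum_{j=1}^r\sigma_ju_jv_j^\top$ be an SVD. By (b), there is an orthogonal $Q_0$ with $\langle Q_0,H\rangle=\|H\|_*$. We construct orthogonal matrices $Q_1,\dots,Q_r$ such that $Q_jv_i=u_i$ for all $i\le j$.

Given $Q_{j-1}$, consider the unit vector $x=Q_{j-1}v_j$. If $x=u_j$, keep $Q_j=Q_{j-1}$. Otherwise apply the reflection that exchanges $x$ and $u_j$:

$$Q_j=(I_n-2ww^\top)\,Q_{j-1},\qquad w=\frac{x-u_j}{\|x-u_j\|_2}.$$

For $i<j$, the vector $u_i=Q_{j-1}v_i$ is orthogonal to both $x$ and $u_j$, so the reflection fixes it. Thus $Q_j$ has the required property, and $\langle Q_r,S\rangle=\|S\|_*$ by (b).

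Each step adds a matrix of rank at most one, so $Q_r-Q_0$ has rank at most $r$. Its operator norm is at most $2$, so $\|Q_r-Q_0\|_F\le2\sqrt r$ by (c). By (a) and Cauchy–Schwarz,

$$\begin{aligned}\|S+H\|_*\ge\langle Q_r,S+H\rangle&=\|S\|_*+\|H\|_*+\langle Q_r-Q_0,H\rangle\\&\ge\|S\|_*+\|H\|_*-2\sqrt r\,\|H\|_F.\qquad\square\end{aligned}$$

Now fix $S\in\mathcal S$ and put $H=\widehat S-S$.

*Step 1: the slack.* Let $D=R(S)+R(H)-R(S+H)$. The triangle inequality $R(H)\le R(S+H)+R(S)$ gives $D\le2R(S)$. For real numbers, $|s|+|h|-|s+h|$ vanishes if $s=0$ and is always at most $2|h|$. Summing over the entries and using Cauchy–Schwarz bounds $\|S\|_1+\|H\|_1-\|S+H\|_1$ by $2\sqrt{\|S\|_0}\,\|H\|_F$. Together with Lemma 1, we obtain

$$D\le2\min\big\{R(S),\ \rho(S)\|H\|_F\big\}.\tag{3}$$

*Step 2: convexity.* For $0<t<1$, the matrix $(1-t)\widehat S+tS$ lies in $\mathcal S$. Expanding the square and using the convexity of $R$,

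$$\mathcal L(\widehat S)\le\mathcal L\big((1-t)\widehat S+tS\big)\le(1-t)\mathcal L(\widehat S)+t\mathcal L(S)-t(1-t)\|H\|_F^2.$$

Subtract $(1-t)\mathcal L(\widehat S)$, divide by $t$ and let $t\to0$. This yields $\mathcal L(\widehat S)\le\mathcal L(S)-\|H\|_F^2$.

*Step 3: conclusion.* For every $M$, fact (a), the bound $\langle\epsilon,M\rangle\le\|\epsilon\|_\infty\|M\|_1$ and the conditions on $\tau,\gamma$ give

$$2\langle\epsilon,M\rangle\le2\alpha\|\epsilon\|_{op}\|M\|_*+2(1-\alpha)\|\epsilon\|_\infty\|M\|_1\le R(M).\tag{4}$$

Substituting $A=S_0+\epsilon$ in the result of Step 2 and applying (4) to $H$,

$$\begin{aligned}\|\widehat S-S_0\|_F^2-\|S-S_0\|_F^2&\le2\langle\epsilon,H\rangle+R(S)-R(S+H)-\|H\|_F^2\\&\le D-\|H\|_F^2.\end{aligned}\tag{5}$$

By (3), the right-hand side is at most $2R(S)$, and also at most $2\rho(S)\|H\|_F-\|H\|_F^2\le\rho(S)^2$. This proves (1).

If $S_0\in\mathcal S$, take $S=S_0$. Then (1) gives $\|H\|_F^2\le\rho(S_0)^2$, while (5) reads $2\|H\|_F^2\le D$, and $D\le2R(S_0)$ by (3). This proves (2). $\square$
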